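\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{Candid or Sparing: A Short Proof of the Non-mixing Theorem\\ for Voluntary Disclosure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} In the disclosure model of Gietzmann and Ostaszewski, a manager chooses at each instant a probability of reporting \textit{sparingly} rather than \textit{candidly}. Their Non-mixing Theorem says that, with constant pay parameters $0<\alpha<\beta$, an optimal policy does not randomize. We prove its strong form, for all measurable policies, from a single identity: suitably scaled, the gap between the valuation and the switching curve has a derivative that splits into a function of time and a function of the reputational premium. The Pontryagin Principle is not needed. The argument applies to any smooth, concave discount function with negative derivative that vanishes at the mandatory disclosure date. Under the same assumptions the identity gives the two single-switch theorems, with amended existence conditions, and the unique optimal policy. That policy switches at most twice. It can switch exactly twice, so the bound of one switch announced in the original paper does not hold for all parameters.

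\medskip

\textbf{Mathematics Subject Classification}: Primary 91G50; Secondary 49K15; 49K30

\textbf{Keywords:} Voluntary disclosure; reputation; bang-bang control; switching function.

\section{Introduction}

A silent firm may have no news, or it may be concealing bad news. Investors mark it down to the extent that they suspect concealment, so a reputation for reporting everything has a market value. Could a manager do best by cultivating that reputation only partly, tossing a coin to decide whether to be candid?

Gietzmann and Ostaszewski [GieO23] answer no when the pay parameters are constant. This is their Non-mixing Theorem (Theorem 1 there, with strong form Theorem 1S), on which their study of switching rests. Their proof invokes the Pontryagin Principle and supposes that the valuation follows the switching curve over an interval. It computes the control twice, from the state equation and from the co-state equation, and then works out when the two expressions can agree.

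We replace this by one use of the product rule. In suitable variables the switching function $S$ satisfies
\[
S'=w'\,(1-\kappa r),
\]
where $r$ is the reputational premium, $\kappa$ is a constant, and $w$ is a fixed function of time with at most one stationary point. If $S$ vanishes on an interval, then $r$ is constant there, and this means that reporting is wholly sparing. The identity holds along every policy, so it also decides where and how often switching occurs.

Section 2 gives the model and the statements. Section 3 contains the entire proof of the Non-mixing Theorem. The later sections draw further consequences: Section 4 has two examples, Section 5 proves the single-switch theorems, and Section 6 finds the optimal policy. Section 7 concludes. Statements and numbering attributed to [GieO23] refer to its arXiv text.

\subsection{Related literature}

Dye [Dye] explained why disclosure need not unravel when investors are unsure whether the manager is informed. Beyer and Dye [BeyD] added a reputation for candour in a two-period model. The valuation of a silent firm in continuous time comes from [GieO16], and the control problem from [GieO23]; the sequel [GieO24] adds litigation.

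The closest work is [GieO23] itself. The Non-mixing Theorem is due to it, as are the location equations and comparative statics in Theorems 2a and 2b below. The function $he^{\lambda g}$, which is $1/(\lambda w)$ in our notation, appears in the proof of its Lemma 3 and in its Proposition B. Its proof of Theorem 1S ends with two alternatives, which correspond to the two factors of our identity.

The method also has precedents. It is standard that the control drops out of the first derivative of a switching function when the problem is linear in a scalar control; for background see [BreP]. Treating the payoff of such a problem as a line integral, as we do in Section 6, goes back to Miele [Mie], Spence and Starrett [SpeS] and Sethi [Set]. What we add is the choice of variables in which the derivative factorizes, and the deductions from it.

\section{Model and findings}

Time runs from the latest disclosure, $t=0$, to the next mandatory one, $t=1$. Throughout, the news intensity $\lambda>0$ and the pay parameters $0<\alpha<\beta$ are constant, and $\kappa:=1-\alpha/\beta\in(0,1)$.

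We assume throughout that the discount function $h$ is \textit{continuous and concave on $[0,1]$, with $h(1)=0$, and has a continuous negative derivative on $[0,1)$}. This covers $h(t)=2\Phi(\sigma(1-t)/2)-1$, used in [GieO23], where $\Phi$ is the standard normal distribution function and $\sigma>0$. It also covers the variant in [GieO24] with $\sqrt{1-t}$ in place of $1-t$. Put $g(t):=\int_0^t h(s)\dd s$.

A \textit{control} is a measurable function $\pi:[0,1]\to[0,1]$, giving the probability of sparing behaviour. Thus $\pi=0$ is candid and $\pi=1$ is sparing. Controls equal almost everywhere (a.e.) are identified. Under silence the valuation obeys
\[
\gamma_t'=-\lambda h(t)\pi_t\gamma_t,\qquad \gamma_0=1,
\]
and $\gamma^1_t:=e^{-\lambda g(t)}$ is the valuation for $\pi\equiv1$. A control is \textit{optimal} if it maximizes the manager's payoff $\beta J(\pi)$, where
\[
J(\pi):=\int_0^1(1-\pi_t)(\gamma^1_t-\kappa\gamma_t)\dd t .
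\]
As in [GieO23, \S3.4], each control has a \textit{co-state} $\mu$ and a \textit{switching curve} $\gamma^*$, defined by
\[
\mu'=\beta\kappa(1-\pi)+\lambda h\pi\mu,\quad \mu_1=0,
\qquad
\gamma^*:=\frac{\gamma^1}{\kappa-\lambda h\mu/\beta}.
\]
That paper certifies its equilibria by the rule in its Proposition 1. Accordingly, we call $\pi$ an \textit{equilibrium} if, for a.e.\ $t$,
\begin{equation}
\pi_t=0\ \text{ when }\gamma_t<\gamma^*_t,\qquad
\pi_t=1\ \text{ when }\gamma_t\ge\gamma^*_t. \tag{rule}
\end{equation}

\medskip

\noindent\textbf{Theorem 1 (Non-mixing, strong form).}

\noindent(i) \textit{For every control, $\pi=1$ a.e.\ on the set where $\gamma=\gamma^*$.}

\noindent(ii) \textit{Every optimal control is an equilibrium. In particular, a control with $0<\pi<1$ on an interval, or on any set of positive measure, is not optimal.}

\bigskip

\noindent\textbf{Remark.} This contains Theorems 1 and 1S of [GieO23], which concern c\`adl\`ag controls. Step controls are dense among all controls in $L^1$, and $J$ is $L^1$-continuous, so a control that is optimal among c\`adl\`ag controls is optimal in our sense. Also, a right-continuous control equal to $1$ a.e.\ on $[a,b)$ equals $1$ everywhere on $[a,b)$.

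\bigskip

The remaining results come from the same identity. None of them is used to prove Theorem 1.

\bigskip

\noindent\textbf{Corollary (One sparing period).} \textit{Every equilibrium is the indicator function of an interval, possibly empty. So it switches at most twice, and at most once if it is initially sparing.}

\bigskip

The last clause was supported by numerical evidence in [GieO23, \S6].

\bigskip

\noindent\textbf{Theorem 2a (Single switch, candid first).} \textit{For $0<\theta<1$, the control $\ind_{[\theta,1]}$ is an equilibrium iff}
\[
\kappa e^{\lambda g(\theta)}=1
\qquad\text{and}\qquad
\lambda h(\theta)^2\ge -h'(\theta).
\]
\textit{The equation has a root in $[0,1]$ iff $\kappa\ge e^{-\lambda g(1)}$. The root is unique, and while it lies in $(0,1)$,}
\[
\theta'(\lambda)=\frac{\log\kappa}{\lambda^2h(\theta)}<0 .
\]

\medskip

\noindent\textbf{Theorem 2b (Single switch, sparing first).} \textit{For $0<\theta<1$, the control $\ind_{[0,\theta)}$ is an equilibrium iff}
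\[
\lambda(1-\theta)h(\theta)=\kappa^{-1}-1
\qquad\text{and}\qquad
\lambda g(\theta)\le\log\frac{h(0)}{h(\theta)}.
\]
\textit{The equation has a root in $[0,1]$ iff $\kappa\ge(1+\lambda h(0))^{-1}$. The root is unique, and while it lies in $(0,1)$,}
\[
\theta'(\lambda)=\frac{(1-\theta)h(\theta)}{\lambda[h(\theta)-(1-\theta)h'(\theta)]}>0 .
\]

\medskip

The existence conditions differ from those of [GieO23]. The inequality in its Theorem 2a is necessary but not sufficient (Example 2 below). The two inequalities in its Theorem 2b are each equivalent, given the location equation, to the strict form of ours; only the case of equality is added.

To describe the optimum we use the \textit{weight}
\[
w(t):=\frac{\gamma^1_t}{\lambda h(t)},\qquad 0\le t<1 .
\]
It has a unique minimum point $t_0\in[0,1)$, by Lemma 1 below. Put
\[
K(a,b):=\frac{e^{-\lambda g(a)}}{1+\lambda(1-b)h(b)},
\qquad
\ell(b):=\min\{t:w(t)\le w(b)\}.
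\]

\medskip

\noindent\textbf{Theorem 3 (The optimal policy).} \textit{There is a least $b^*\in[t_0,1)$ with $K(\ell(b^*),b^*)\ge\kappa$, and the unique optimal control is}
\[
\pi^*=\ind_{[\ell(b^*),\,b^*)}.
\]
\textit{The only other equilibrium is that of Theorem 2a, when it exists, and that one is never optimal.}

\bigskip

Thus (rule) is necessary for optimality, but it is not sufficient, contrary to [GieO23, Proposition 1].

\section{The switching function: proof of non-mixing}

\noindent\textbf{Lemma 1.} \textit{There is $t_0\in[0,1)$ with $w'<0$ on $[0,t_0)$ and $w'>0$ on $(t_0,1)$.}

\medskip

\noindent\textbf{Proof.} We have $\lambda w'=\gamma^1\,(-h'/h^2-\lambda)$. Here $-h'$ is positive and non-decreasing, and $h$ decreases strictly to $0$. So $-h'/h^2$ increases strictly to $\infty$. \hfill$\square$

\bigskip

Given a control, let $r:=\gamma/\gamma^1$ be its \textit{premium}. The equations for $\gamma$ and $\mu$ give
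\begin{equation}
wr'=(1-\pi)\gamma,\qquad (\mu\gamma)'=\beta\kappa(1-\pi)\gamma. \label{prem}
\end{equation}
Hence $\mu_t\gamma_t=-\beta\kappa\int_t^1wr'\dd s\le0$, and so $\gamma^*>0$. On $[0,1)$ define the \textit{switching function} $S:=w\,(1-\gamma/\gamma^*)$, which has the sign of $\gamma^*-\gamma$. Substituting for $\gamma^*$ gives $S=w(1-\kappa r)+\mu\gamma/\beta$, that is,
\begin{equation}
S_t=w(t)(1-\kappa r_t)-\kappa\int_t^1wr'\dd s . \label{S}
\end{equation}
This is locally absolutely continuous. On differentiation the two terms in $r'$ cancel, leaving
\begin{equation}
S'=w'\,(1-\kappa r)\qquad\text{a.e.} \label{key}
\end{equation}

\medskip

\noindent\textbf{Proof of Theorem 1.} (i) An a.e.\ differentiable function has derivative zero a.e.\ on each of its level sets.\footnote{The derivative vanishes at every non-isolated point of the level set at which it exists, and there are only countably many isolated points.} So, a.e.\ on $\{S=0\}$, we have $S'=0$, hence $r=1/\kappa$ by (\ref{key}) and Lemma 1, hence $r'=0$, hence $\pi=1$ by (\ref{prem}).

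(ii) Let $\pi$ be optimal and put $v:=\pi-\ind_{\{S\le0\}}$, so that $Sv\ge0$. For $0\le\varepsilon\le1$, the function $\pi-\varepsilon v$ is a control, with valuation $\gamma_t\exp(\varepsilon\int_0^t\lambda hv\dd s)$. Differentiate its payoff at $\varepsilon=0$ and change the order of integration, all integrands being bounded. Optimality, (\ref{prem}) and (\ref{S}) give
\[
0\ \ge\ \int_0^1 v_t\Big[\gamma^1_t-\kappa\gamma_t-\kappa\lambda h(t)\int_t^1(1-\pi_s)\gamma_s\dd s\Big]\dd t
=\int_0^1\lambda h\,Sv\dd t .
\]
So $v=0$ a.e.\ where $S\ne0$. By (i), $v=0$ a.e.\ where $S=0$ as well. This is (rule). \hfill$\square$

\section{Examples}

\subsection{Example 1 (two switches at prescribed times)}

Choose any $0<a<b<1$ and set
\[
\lambda:=\frac{\log(h(a)/h(b))}{g(b)-g(a)}>0,\qquad \kappa:=K(a,b)\in(0,1).
\]
This choice of $\lambda$ makes $w(a)=w(b)$, so $a<t_0<b$ and $a=\ell(b)$. The function $b\mapsto K(\ell(b),b)$ is strictly increasing on $[t_0,1)$ (Section 6), so $b^*=b$. By Theorem 3 the unique optimal control is candid before $a$, sparing from $a$ to $b$, and candid again after $b$. It is an equilibrium by Theorem 1. For instance, with the function $h$ of [GieO23] and $\sigma=4$, the times $a=1/4$, $b=1/2$ correspond to $\lambda\approx1.216$, $\kappa\approx0.535$.

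\medskip

\textbf{Commentary.} This contradicts the bound of one switch in the abstract of [GieO23] and in the corollary to its Theorems 3a and 3b. The proof of those theorems varies a switching time and counts the effect on the two adjacent intervals only. But moving $a$ also changes the valuation on $[b,1]$. The first switch therefore satisfies $\kappa=K(a,b)$, rather than $\kappa=e^{-\lambda g(a)}$.

\subsection{Example 2 (testing at time zero is not enough)}

Fix $\lambda>-h'(0)/h(0)^2$, so that $t_0>0$. For $0<\theta<1$ take $\kappa=e^{-\lambda g(\theta)}$ and $\pi=\ind_{[\theta,1]}$. Then $S_\theta=0$, and (\ref{S}) and (\ref{key}) give
\[
S_0=\frac{1-\kappa}{\lambda h(0)}-\kappa\theta
=-\int_0^\theta w'(t)\big(1-e^{\lambda(g(t)-g(\theta))}\big)\dd t .
\]
By the first expression, the existence condition of [GieO23, Theorem 2a],
\[
\frac{g(\theta)}{\theta h(0)}>\frac{\log\kappa^{-1}}{\kappa^{-1}-1},
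\]
says exactly that $S_0>0$. By the second expression it holds for $\theta\le t_0$, and so by continuity for $\theta$ slightly above $t_0$. But for such $\theta$, (\ref{key}) gives $S<0$ on $(t_0,\theta)$, where $\pi=0$. So $\pi$ is not an equilibrium.

\section{Proofs of the switching results}

In terms of $S$, (rule) reads $\pi=\ind_{\{S\le0\}}$ a.e. Since $S$ is continuous, it vanishes at each switching time of an equilibrium.

\bigskip

\noindent\textbf{Proof of the Corollary.} Where $\kappa r>1$, (\ref{S}) gives $S<0$, so that $\pi=1$ and $r'=0$ a.e. As $\kappa r_0<1$, it follows that $\kappa r$ never exceeds $1$. By (\ref{key}) and Lemma 1, $S$ is then non-increasing on $[0,t_0]$ and non-decreasing on $[t_0,1)$. So $\{S\le0\}$ is an interval. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem 2a.} Here $r_t=e^{\lambda g(\min(t,\theta))}$, and $S=w\,(1-\kappa r_\theta)$ on $[\theta,1)$. The necessary condition $S_\theta=0$ is therefore the stated equation. Assume that it holds. Then $S=0$ on $[\theta,1)$, and on $[0,\theta)$ we have $\kappa r<1$, so $S'$ has the sign of $w'$. If $\theta\le t_0$, then $S>0$ on $[0,\theta)$ and (rule) holds. If $\theta>t_0$, then $S<0$ on $(t_0,\theta)$ and (rule) fails. Finally, $\theta\le t_0$ iff $w'(\theta)\le0$, which is the stated inequality.

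The claims about the root hold because $g$ increases strictly from $0$ to $g(1)$. Differentiating $\lambda g(\theta)=-\log\kappa$ gives $\theta'(\lambda)$. \hfill$\square$

\bigskip

For the control $\ind_{[a,b)}$ with $0\le a\le b<1$, we have $r=e^{\lambda g(a)}$ on $[a,b]$, and $wr'=\gamma_b=\lambda h(b)w(b)r_b$ on $(b,1)$. So (\ref{S}) gives
\begin{align}
S_b&=w(b)\big(1-\kappa/K(a,b)\big), \label{Sb}\\
S_t-S_b&=\big(1-\kappa e^{\lambda g(a)}\big)\big(w(t)-w(b)\big)\qquad(a\le t\le b). \label{St}
\end{align}

\medskip

\noindent\textbf{Proof of Theorem 2b.} Take $a=0$ and $b=\theta$. By (\ref{Sb}), the necessary condition $S_\theta=0$ is the stated equation. Assume that it holds. By (\ref{St}) and Lemma 1, $S\le0$ on $[0,\theta]$ iff $w(0)\le w(\theta)$, which is the stated inequality. If that holds too, then $\theta>t_0$, so $w>w(\theta)$ on $(\theta,1)$, and (\ref{S}) gives
\[
0=S_\theta<w(\theta)(1-\kappa r_\theta)-\kappa w(\theta)(r_1-r_\theta)=w(\theta)(1-\kappa r_1).
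\]
As $r$ is non-decreasing, $\kappa r<1$ throughout. By (\ref{key}), $S>0$ on $(\theta,1)$, and (rule) holds.

The claims about the root hold because $(1-\theta)h(\theta)$ decreases strictly from $h(0)$ to $0$. Differentiating the equation gives $\theta'(\lambda)$. \hfill$\square$

\section{Double switching and the optimal policy}

Note that $w(t)\to\infty$ as $t\to1$. So by Lemma 1 the function $\ell$ is continuous and non-increasing on $[t_0,1)$, with $\ell(t_0)=t_0$ and $\ell=0$ near $1$. Hence $k(b):=K(\ell(b),b)$ is continuous and strictly increasing on $[t_0,1)$, with limit $1$. In particular $b^*$ exists.

\bigskip

\noindent\textbf{Proof of Theorem 3.}

\textbf{Step 1.} \textit{An optimal control exists.} The controls form a weakly sequentially compact subset of $L^2[0,1]$. If $\pi^n\to\pi$ weakly, the valuations $\exp(-\int_0^t\lambda h\pi^n\dd s)$ converge pointwise and boundedly, hence in $L^2$. So $J(\pi^n)\to J(\pi)$, and the supremum of $J$ is attained.

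\textbf{Step 2.} \textit{The equilibrium of Theorem 2a is not optimal.} Put $F(x):=\log x-\kappa x$, which is strictly increasing on $[1,1/\kappa]$. By (\ref{prem}), for any control,
\[
J(\pi)=\int_0^1 w(t)\dd F(r_t).
\]
Let $M$ be the maximum of $w$ on $[0,\theta]$. Choose $b\in(\theta,1)$ so near $1$ that $w>M$ on $[b,1)$ and $g(1)-g(b)<g(\theta)$. Define $a\in(0,\theta)$ by $g(\theta)-g(a)=g(1)-g(b)$.

The controls $\ind_{[\theta,1]}$ and $\ind_{[a,b)}$ agree before $a$. Afterwards each raises $r$ from $e^{\lambda g(a)}$ to $1/\kappa$, and so raises $F(r)$ by the same amount $\Delta>0$. The first does this during $[a,\theta]$ and earns at most $M\Delta$. The second does it during $[b,1]$ and earns more than $M\Delta$.

\textbf{Step 3.} \textit{Any other equilibrium $\pi$ equals $\pi^*$.} We cannot have $\pi\equiv1$, since then $S=(1-\kappa)w>0$. If $\pi\equiv0$, then $S\ge0$, and (\ref{Sb}) with $a=b=t_0$ gives $\kappa\le k(t_0)$. So $b^*=t_0$ and $\pi^*\equiv0$.

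By the Corollary, the only case left is $\pi=\ind_{[a,b)}$ with $0\le a<b<1$. Here $S_b=0$, so $\kappa=K(a,b)<e^{-\lambda g(a)}$ by (\ref{Sb}). Also $S_a\le0$, with equality if $a>0$. By (\ref{St}), $w(a)\le w(b)$, with equality if $a>0$. Lemma 1 now gives $b>t_0$ and $a=\ell(b)$. Hence $k(b)=\kappa$, so $b=b^*$ and $\pi=\pi^*$.

By Theorem 1 every optimal control is an equilibrium, so the three steps prove the theorem. \hfill$\square$

\bigskip

\noindent\textbf{Remark.} If $\lambda\le-h'(0)/h(0)^2$, then $t_0=0$ and $\ell\equiv0$, so the bound of one switch is valid for every $\kappa$. For each larger $\lambda$ we have $t_0>0$, and there is a unique $b_0>t_0$ with $w(b_0)=w(0)$. The optimum then switches twice exactly when $k(t_0)<\kappa<k(b_0)$.

\section{Conclusions}

With constant pay parameters, the manager is paid for raising the premium $r$ towards $1/\kappa$, with weight $w(t)$ on an increase made at time $t$. Mixing would require indifference about when to raise it, and so a weight that is flat over some period. The weight has at most one stationary point, so mixing does not occur. Since the weight falls until $t_0$ and rises afterwards, any sparing behaviour in the optimal policy is confined to one interval containing $t_0$. The optimal policy is always candid just before the mandatory date.

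\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[BeyD] A. Beyer and R. A. Dye: Reputation management and the disclosure of earnings forecasts. Review of Accounting Studies 17, 877--912 (2012)

[BreP] A. Bressan and B. Piccoli: Introduction to the Mathematical Theory of Control. AIMS (2007)

[Dye] R. A. Dye: Disclosure of nonproprietary information. Journal of Accounting Research 23, 123--145 (1985)

[GieO16] M. B. Gietzmann and A. J. Ostaszewski: The sound of silence: equilibrium filtering and optimal censoring in financial markets. Adv.\ in Appl.\ Probab.\ 48A, 119--144 (2016)

[GieO23] M. B. Gietzmann and A. J. Ostaszewski: The kind of silence: managing a reputation for voluntary disclosure in financial markets. Annals of Finance 19 (2023); arXiv:2210.11315

[GieO24] M. B. Gietzmann and A. J. Ostaszewski: Damages and materiality: effects on voluntary disclosure. arXiv:2410.13878

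[Mie] A. Miele: Extremization of linear integrals by Green's theorem. In: G. Leitmann (ed.), Optimization Techniques, Academic Press (1962)

[Set] S. P. Sethi: Nearest feasible paths in optimal control problems: theory, examples, and counterexamples. J. Optim.\ Theory Appl.\ 23, 563--579 (1977)

[SpeS] M. Spence and D. Starrett: Most rapid approach paths in accumulation problems. International Economic Review 16, 388--403 (1975)

\endgroup

\end{document}
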